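# Statistical and low-degree thresholds for predicting linear Gaussian systems with many hidden states

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictive principal component analysis (PredPCA) was designed to learn prediction by convex optimization when a large hidden state drives a much larger set of noisy sensors. We ask whether a tractable learner can be as sample-efficient in this regime as an unrestricted one. We study linear Gaussian systems with random loadings, isotropic white observation noise, and finite-memory hidden filters that are polynomials in unknown Gaussian symmetric matrices. The hidden dimensionality $r$ diverges but is negligible relative to the number of sensors $N$, and the sample size $T$ is proportional to $N$. We determine two thresholds for $T/N$. The first separates impossible from possible prediction. Above the second, an eigenvalue method predicts; below it, every polynomial forecast of degree at most $\sqrt r$ fails. The thresholds coincide when the dynamics is generated by one symmetric matrix, but their ratio is unbounded over random temporal convolutional networks. For some of these networks, exhaustive search attains nearly all the prediction gain of an oracle while low-degree forecasts attain none. This is evidence of a statistical–computational gap caused by the size of the hidden dynamics alone.

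A learner that predicts sensory inputs must find out both where the signal lies among the sensors and how it evolves. Isomura and Toyoizumi [1] identified this joint uncertainty as the reason why state-space methods reach spurious solutions. They proposed PredPCA as a convex alternative for systems with $N\gg r\gg1$ (see also [2]). Their test error formula is a large-sample expansion, optimized within one family of predictors. It leaves open how many samples prediction requires, and whether avoiding a nonconvex search costs additional samples.

Related theory falls into three groups. (1) Convergence rates are known for factor models and linear dynamical systems [3–5], and a linear dependence on $N$ is unavoidable [4]. These results do not locate a threshold. (2) Sharp transitions are known for PCA [6] and for lag-one autocovariances with a fixed number of factors [7]. In several related Gaussian models of fixed rank, spectral methods reach the information-theoretic threshold [8], even without knowing the model parameters [9]. For symmetric matrix factorization with independent factors, a slowly growing rank gives the same information-theoretic limit as rank one [10]. (3) Gaps between statistical and computational limits have been studied for sparse signals [11] and for tensors whose three sides all grow [12]. Lower bounds for low-degree polynomials are a standard form of evidence for such gaps [13,14].

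The systems considered here have no sparsity, and their number of correlated lags is fixed. The second group of results therefore suggests that no gap should occur. We show that a gap does occur once the hidden dimensionality diverges and the hidden states interact, and we locate both of its ends.

## RESULTS

**System and prediction gain**

Hidden states $x_t\in\mathbb R^r$ generate sensory inputs $s_t\in\mathbb R^N$ according to

$$s_t=Ax_t+\omega_t,\qquad x_t=\sum_{j=0}^{K}H_jz_{t-j},\qquad H_j=h_j(G_1,\dots,G_m).\tag{1}$$

The noises $\omega_t$ and $z_t$ are standard Gaussian and white. The entries of $A$ are $\mathcal N(0,1/N)$. The synaptic matrices $G=(G_1,\dots,G_m)$ are $r\times r$ Gaussian orthogonal ensemble (GOE) matrices, each with entry covariances $(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/r$. All of these are independent.

The $h_j$ are fixed real polynomials in noncommuting variables, so the $H_j$ need not be symmetric. The hidden autocovariances are

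$$\Gamma_k=\Gamma_k(G)\equiv\mathrm E[x_{t+k}x_t^\top\mid G]=\sum_jH_{j+k}H_j^\top .$$

They vanish for $|k|>K$. We assume that $\Gamma_{k_*}$ is a nonzero polynomial for some $k_*\ge1$, since otherwise there is nothing to predict. All limits are taken with

$$r\to\infty,\qquad r/N\to0,\qquad T/N\to\nu\in(0,\infty).\tag{2}$$

The learner knows $r$ and the polynomials, but not $A$ or $G$. It observes $s_1,\dots,s_T$ and returns a forecast $\mathbf s$ of $s_{T+1}$. We measure the reduction in test error per hidden dimension,

$$\mathrm{gain}(\mathbf s)\equiv r^{-1}\big(\mathrm E|s_{T+1}|^2-\mathrm E|s_{T+1}-\mathbf s|^2\big),$$

where the expectation includes $A$ and $G$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. **Table 1** lists the main symbols.

**Key analytical discoveries**

Let $G'$ be an independent copy of $G$. Two constants govern learning:

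$$\kappa_{\rm stat}\equiv\lim_{r\to\infty}\Big\|\sum_k\Gamma_k(G)\otimes\Gamma_k(G)\Big\|,\qquad
\kappa_{\rm alg}\equiv\lim_{r\to\infty}\Big\|\sum_k\Gamma_k(G)\otimes\Gamma_k(G')\Big\|.\tag{3}$$

Both limits exist in probability, and $0<\kappa_{\rm alg}\le\kappa_{\rm stat}$ (Methods A). The first measures how well the dynamics matches itself. The second measures how well it matches another network of the same architecture.

**Theorem 1 (statistical threshold).** *Assume (1) and (2).*

*(a) If $\nu\kappa_{\rm stat}<1$, the largest gain of any forecast tends to zero, even if the learner is given $G$.*

*(b) If $\nu\kappa_{\rm stat}>1$, some forecast based only on the observations has $\liminf\mathrm{gain}>0$.*

**Theorem 2 (low-degree threshold).** *Assume (1) and (2).*

*(a) If $\nu\kappa_{\rm alg}<1$, there is a constant $C$ such that, for large $N$, every forecast whose coordinates are polynomials of degree at most $\sqrt r$ in $s_1,\dots,s_T$ has $\mathrm{gain}\le Cr/N$.*

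*(b) If $\nu\kappa_{\rm alg}>1$, a forecast computed with a bounded number of matrix products and two eigenvalue decompositions has $\liminf\mathrm{gain}>0$.*

Between the thresholds, prediction is possible but no low-degree polynomial achieves it. When $r$ is a power of $N$, the degree $\sqrt r$ far exceeds the logarithmic degree of power iteration.

The proof of Theorem 2(a) shows where the independent copy in (3) comes from. A polynomial sees the dynamics only through averages over $G$, and the square of such an average involves two independent networks. The contrast between the two tensor norms is familiar from the theory of quantum expanders [15].

**Non-backtracking PredPCA reaches the low-degree threshold**

We divide the trajectory into one long block and two short blocks. Let $Y$ be the matrix with rows $s_t^\top/\sqrt N$ from the long block, whose length is $\nu_1N+o(N)$. Let $L$ be the cyclic time shift, $(LY)_t=Y_{t-1}$. Then $Y^\top L^kY$ is proportional to the lag-$k$ sample covariance.

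For a word $w=(k_1,\dots,k_n)\in\{-K,\dots,K\}^n$, write $\Gamma_w\equiv\Gamma_{k_1}\cdots\Gamma_{k_n}$ and consider the string

$$Y^\top L^{k_1}Y\;Y^\top L^{k_2}Y\cdots Y^\top L^{k_n}Y.$$

Its *letters* are the $2n$ factors $Y^\top$ and $Y$. To *contract* two consecutive letters means to make the replacement

$$Y^\top L^kY\to\nu_1\mathbf 1\{k=0\}I\qquad\text{or}\qquad YY^\top\to I.\tag{4}$$

For each set of $j\ge0$ disjoint pairs of consecutive letters, contract those pairs and multiply by $(-1)^j$. The sum over all such sets is the *reduced string* $W_w$. This is a lagged analogue of non-backtracking walks [16] and an instance of free Wick products [17].

The algorithm has three steps, with constants $n$, $\beta$ and $\eta$.

1. Form $W=\sum_w(\lim r^{-1}\mathrm{tr}\,\Gamma_w)\,W_w$ and keep its top $\lfloor\beta N\rfloor$ eigenvectors. The coefficients depend only on the polynomials $h_j$.
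2. Within their span, apply PCA to the second block. Let $P$ project onto the top $r$ components.
3. Compute the lag-$k_*$ sample covariance $\mathbf C_{k_*}$ on the third block, and forecast $\mathbf s=\eta\,\mathbf C_{k_*}Ps_{T+1-k_*}$.

The use of held-out data to finish a low-degree estimate follows [18]. The learner in Theorem 1(b) uses the matrices $\Gamma_w$ as coefficients in place of their traces, and searches exhaustively for them.

**Temporal convolutional networks separate the two thresholds**

Let $x_t$ be $\sigma$ times the output of a linear network of depth $d$ driven by $z_t$. Layer $i$ maps a sequence $v_t$ to

$$J^{-1/2}\sum_{j=0}^{J-1}G_{ij}v_{t-j},\tag{5}$$

with independent GOE matrices $G_{ij}$. This is a system of the form (1). The *oracle* is the conditional mean of $s_{T+1}$ given $A$, $G$ and the observations.

**Theorem 3 (size of the gap).**

*(a) If $m=1$ in (1), then $\kappa_{\rm alg}=\kappa_{\rm stat}$.*

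*(b) For the network (5), $\kappa_{\rm stat}\ge(d+1)\sigma^4$ and $\kappa_{\rm alg}\le(1+16^dJ^{-1/4})\sigma^4$.*

*(c) For every $\varepsilon>0$, there are $d,J,\sigma,\nu$ with $\nu\kappa_{\rm alg}<1$ for which the following holds under (2). The oracle's gain is bounded away from zero, and a forecast based only on the observations asymptotically attains at least a fraction $1-\varepsilon$ of it.*

A temporally white hidden state with covariance $\sigma^2I$ would give the value $\sigma^4$ in (3), which corresponds to the threshold of ordinary PCA [6]. Thus, for long filters, the dynamics barely lowers the sample size needed by low-degree forecasts. It lowers the sample size needed by an unrestricted learner by a factor of at least $d+1$.

## DISCUSSION

These results give a precise form to the difficulty that motivated PredPCA. For dynamics generated by one symmetric matrix, an eigenvalue method starts to predict as soon as any method can. For the networks (5), low-degree forecasts can need more samples by an arbitrarily large constant factor. This is compatible with large-sample consistency [1] and with polynomial-time learning from polynomially many samples [5].

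Theorem 2(a) is unconditional for polynomials, but it does not prove that every polynomial-time algorithm fails. We have also assumed linear Gaussian dynamics and isotropic white observation noise. The example in Theorem 3(c) uses weak signals and long filters. We have not determined the optimal gain above either threshold, or the behavior exactly at the thresholds.

Technically, the lower bound combines the cumulant inequality of Schramm and Wein [13] with a tree expansion from constructive field theory [19]. The expansion turns a cumulant of many traces into averages of single traces. This avoids any loss that is exponential in the degree, which is why the constant in Theorem 2 is sharp.

**References**

1. Isomura, T. & Toyoizumi, T. Dimensionality reduction to maximize prediction generalization capability. *Nat. Mach. Intell.* **3**, 434–446 (2021).
2. Isomura, T. & Toyoizumi, T. On the achievability of blind source separation for high-dimensional nonlinear source mixtures. arXiv:1808.00668.
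3. Lam, C., Yao, Q. & Bathia, N. Estimation of latent factors for high-dimensional time series. *Biometrika* **98** (2011).
4. Zhang, Y., Talebi, S. & Li, N. Learning low-dimensional latent dynamics from high-dimensional observations: non-asymptotics and lower bounds. *ICML* (2024).
5. Bakshi, A., Liu, A., Moitra, A. & Yau, M. A new approach to learning linear dynamical systems. *STOC* (2023).
6. Baik, J., Ben Arous, G. & Péché, S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33** (2005).
7. Li, Z., Wang, Q. & Yao, J. Identifying the number of factors from singular values of a large sample auto-covariance matrix. *Ann. Stat.* **45** (2017).
8. Aubin, B., Loureiro, B., Maillard, A., Krzakala, F. & Zdeborová, L. The spiked matrix model with generative priors. *NeurIPS* (2019).
9. Du, H., Hu, H. & Lepsveridze, S. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
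10. Barbier, J., Ko, J. & Rahman, A. A. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.
11. Berthet, Q. & Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. *COLT* (2013).
12. Richard, E. & Montanari, A. A statistical model for tensor PCA. *NeurIPS* (2014).
13. Schramm, T. & Wein, A. S. Computational barriers to estimation from low-degree polynomials. *Ann. Stat.* **50** (2022).
14. Sohn, Y. & Wein, A. S. Sharp phase transitions in estimation with low-degree polynomials. *STOC* (2025).
15. Pisier, G. Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.* **16** (2014).
16. Krzakala, F. et al. Spectral redemption in clustering sparse networks. *Proc. Natl. Acad. Sci. USA* **110** (2013).
17. Anshelevich, M. Appell polynomials and their relatives. *Int. Math. Res. Not.* (2004).
18. Hopkins, S. B. & Steurer, D. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS* (2017).
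19. Rivasseau, V. Constructive matrix theory. *J. High Energy Phys.* **09**, 008 (2007).

## METHODS

Methods A collects standard results and identifies the constants (3). Methods B and C prove the two lower bounds. Methods D and E prove the matching upper bounds, and Methods F proves Theorem 3. Positive constants $c,C$ do not depend on $N$, and "w.h.p." means with probability tending to one.

**A. Standard results and the two constants**

We use two Gaussian tools [20].

- If $\xi$ is a centered Gaussian vector whose covariance has norm at most $b$, then with probability at least $1-2e^{-u}$,
$$|\xi^\top Q\xi-\mathrm E\,\xi^\top Q\xi|\le Cb\,(|Q|\sqrt u+\|Q\|u),\tag{6}$$
where $C$ is absolute.
- The unit ball of a $p$-dimensional normed space has a $\delta$-net of size at most $(1+2/\delta)^p$.

Let $\Xi,\Xi'$ be independent standard Gaussian matrices with $O(N)$ rows and $r$ columns. Let $V$ be independent of them, with bounded norm. Since $r=o(N)$, these tools imply that for fixed $\delta>0$, with probability at least $1-Ce^{-cN}$,

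$$\|N^{-1}\Xi^\top V\Xi-N^{-1}(\mathrm{tr}\,V)I\|\le\delta,\qquad\|N^{-1}\Xi^\top V\Xi'\|\le\delta.\tag{7}$$

In particular, $\|A^\top A-I\|\to0$.

Let $g=(g_1,\dots,g_m)$ be free standard semicircular operators with faithful trace $\tau$. Tensor products carry the spatial norm. We use the following facts about a noncommutative polynomial $p$.

**(F1)** Almost surely, $r^{-1}\mathrm{tr}\,p(G)\to\tau(p(g))$ and $\|p(G)\|\to\|p(g)\|$ [21]. Norm convergence persists for tensor coefficients in $C^*(g)$, because this algebra is exact (see [22, Section 9]).

**(F2)** For polynomials of bounded degree with deterministic $r\times r$ tensor coefficients, $\Pr(\|p(G)\|>(1+\varepsilon)\|p(g)\|)\to0$ uniformly in the coefficients [23, Theorem 1.1].

**(F3)** If $p$ has scalar coefficients and degree $q$, then $\|p(g)\|\le(q+1)^{3/2}\tau(p(g)^*p(g))^{1/2}$ [24].

**(F4)** If $p\ne0$ has scalar coefficients, the spectral distribution of $p(g)^*p(g)$ has no atom at zero [25].

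By (F1) and (F4), for each $c>0$ there is $c'>0$ such that, w.h.p., every $r\times r$ matrix $Q$ satisfies

$$0\preceq Q\preceq2I,\quad\mathrm{tr}\,Q\ge cr\quad\Longrightarrow\quad\mathrm{tr}(Q\Gamma_0)\ge c'r,\quad\mathrm{tr}(Q\Gamma_{k_*}^\top\Gamma_{k_*})\ge c'r.\tag{8}$$

Indeed, for small $\delta$, each of $\Gamma_0$ and $\Gamma_{k_*}^\top\Gamma_{k_*}$ has at most $cr/4$ eigenvalues below $\delta$. We may then take $c'=c\delta/2$.

Write $\gamma_k=\Gamma_k(g)$, so that $\gamma_k^*=\gamma_{-k}$, and define $\gamma_w$ likewise. Put

$$\mathcal K(G,G')\equiv\sum_k\Gamma_k(G)\otimes\Gamma_k(G'),\qquad\Phi(v)\equiv\sum_k\gamma_kv\gamma_k^*,$$

$$p_n\equiv\sum_{w\text{ of length }n}\tau(\gamma_w)^2,\qquad q_n\equiv\sum_{w\text{ of length }n}\tau(\gamma_w\gamma_w^*).$$

The numbers $\tau(\gamma_w)$ are real.

**Lemma 1.** *The limits (3) exist. With $n\to\infty$ through even integers,*

$$\kappa_{\rm alg}=\Big\|\sum_k\gamma_k\otimes\gamma_k\Big\|=\lim p_n^{1/n},\qquad\kappa_{\rm stat}=\lim\|\Phi^n(1)\|^{1/n}=\lim q_n^{1/n}.$$

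*Moreover, if $\kappa>\kappa_{\rm alg}$ and $C$ is fixed, then $\mathrm E\|\mathcal K(G,G')\|^p\le\kappa^p$ for all $1\le p\le C\sqrt r$ when $r$ is large.*

*Proof.* The operator $\sum_k\gamma_k\otimes\gamma_k$ is self-adjoint. Its moments under the faithful trace $\tau\otimes\tau$ are $p_n$, so its norm is $\lim p_n^{1/n}$.

Apply (F2) conditionally on $G'$, and then (F1). This bounds $\|\mathcal K(G,G')\|$ above by that norm, up to $o(1)$ in probability. The matching lower bound follows from $r^{-2}\mathrm{tr}\,\mathcal K(G,G')^n\to p_n$.

All the GOE matrices have norm at most 3 outside an event of probability $Ce^{-cr}$. On this set, $\|\mathcal K\|$ is Lipschitz in the Frobenius norm, with a bounded constant. Gaussian concentration for a Lipschitz extension gives $\Pr(\|\mathcal K\|>\kappa_{\rm alg}+\varepsilon)\le Ce^{-cr}$. Also $\mathrm E\|\mathcal K\|^{2p}\le C^p$ for $p\le r$. The Cauchy–Schwarz inequality on the exceptional event yields the moment bound.

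Since $\Phi$ is positive, $\|\Phi^n(1)\|$ is submultiplicative, so its $n$th root converges. Since $\Phi$ is self-adjoint on $L^2(\tau)$, we have $q_n=\tau(\Phi^{n/2}(1)^2)$. The polynomial $\Phi^{n/2}(1)$ has degree $O(n)$, so (F3) shows that the two growth rates agree.

Finally, $\mathcal K(G,G)$ represents the self-adjoint positive map $\Phi_r(V)=\sum_k\Gamma_kV\Gamma_k^\top$. Its norm equals its spectral radius, and hence lies between $(r^{-1}\mathrm{tr}\,\Phi_r^n(I))^{1/n}$ and $\|\Phi_r^n(I)\|^{1/n}$. Apply (F1) and then let $n\to\infty$. ∎

The inequalities $\tau(\gamma_0)^{2n}\le p_n\le q_n$ give $0<\kappa_{\rm alg}\le\kappa_{\rm stat}$.

**B. Low-degree forecasts fail below the second threshold**

Write $M_{ti}=(Ax_t)_i$, and let $\mathrm{cum}$ denote the joint cumulant. Fix a sensor $i_1$ and set $t_1=T+1$. The observations equal $M$ plus independent standard Gaussian noise. By [13, Theorem 2.2], every polynomial $\varphi$ of degree at most $D$ in the observations satisfies

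$$2\mathrm E[\varphi M_{t_1i_1}]-\mathrm E\varphi^2\le\sum_{j=0}^{D}\frac1{j!}\sum_{t,i}\mathrm{cum}(M_{t_1i_1},\dots,M_{t_{j+1}i_{j+1}})^2.\tag{9}$$

The inner sum runs over $t_2,\dots,t_{j+1}\in\{1,\dots,T\}$ and $i_2,\dots,i_{j+1}\in\{1,\dots,N\}$. The left side is the contribution of sensor $i_1$ to $r\cdot\mathrm{gain}$. Odd cumulants vanish, so we write $j+1=2\ell$.

*Expansion in pairings.* Given $G$, Wick's formula pairs the $2\ell$ hidden-state factors by a perfect matching $\pi$, and the loadings by a perfect matching $\rho$. Let $\mathrm{cyc}(\pi,\rho)$ be the number of cycles in their union.

Each pair $\{a,b\}$ of $\pi$ is a *slot* holding $\Gamma_{t_a-t_b}$. Each cycle contributes the trace of the product of its slots, suitably transposed. The conditional cumulant consists of the terms with one cycle. The law of total cumulance [26] therefore gives

$$\mathrm{cum}(M_{t_1i_1},\dots,M_{t_{2\ell}i_{2\ell}})=N^{-\ell}\sum_{\pi,\rho}\mathbf 1\{i\text{ is constant on the pairs of }\rho\}\;c_{\pi\rho}(k_\pi(t)).\tag{10}$$

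Here $k_\pi(t)$ lists the $\ell$ lags of the slots. The function $c_{\pi\rho}$ is the joint cumulant, over $G$, of the traces of the cycles. It vanishes outside $\{-K,\dots,K\}^\ell$. Let $|c_{\pi\rho}|$ be its Euclidean norm as a function of the lags.

**Lemma 2.** *Fix $\kappa>\kappa_{\rm alg}$. For large $r$ and all $\ell\le\sqrt r$,*

$$|c_{\pi\rho}|\le r\,\kappa^{\ell/2}\,(C\ell^2/r)^{f-1},\qquad f=\mathrm{cyc}(\pi,\rho).$$

*Proof.* We use the tree formula for Gaussian cumulants [27,28]. For polynomials $F_1,\dots,F_f$ of a centered Gaussian vector $G$ with covariance $\mathcal C$,

$$\mathrm{cum}(F_1,\dots,F_f)=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\mathrm E_u\Big[\prod_{\{a,b\}\in\mathcal T}\langle\nabla_a,\mathcal C\nabla_b\rangle\prod_{a=1}^fF_a(G^{(a)})\Big]du.$$

The sum is over trees on $\{1,\dots,f\}$. Under $\mathrm E_u$, the $G^{(a)}$ are jointly Gaussian and each has the law of $G$. Their cross-covariance is $\mathcal C$ times the minimum of $u$ along the path joining them.

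Apply this formula to the $f$ traces. Each tree edge removes one GOE factor from each of two traces, using the rule

$$\mathrm{tr}(G_jU)\,\mathrm{tr}(G_jV)\longmapsto r^{-1}\big[\mathrm{tr}(UV)+\mathrm{tr}(UV^\top)\big].$$

A tree has no cycle, so every edge joins two traces that have not yet been joined. After all edges have acted, each term is $r^{-(f-1)}$ times a single trace.

Call a slot *hit* if a derivative acts on it. There are at most $2(f-1)$ hit slots. A term is specified by the following choices.

- We choose the two slots hit by each edge. This also determines the tree, and there are at most $\ell^{2(f-1)}$ possibilities.
- For the hit slots, we choose their lags, their monomials and the removed factors. For each edge, we choose one of the two terms above. Including the polynomial coefficients, these choices have total weight at most $C^{f-1}$.

Fix these choices and $u$. The resulting trace contains each intact slot once, possibly transposed, in an order that does not depend on the intact lags. It also contains at most $C(f-1)$ individual GOE factors.

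Square its expectation by introducing an independent copy $(G'^{(a)})_a$ of the whole family, and sum over the intact lags. The identity $\mathrm{tr}\,U\,\mathrm{tr}\,U'=\mathrm{tr}(U\otimes U')$ turns this sum into the expected trace of one product of $r^2\times r^2$ matrices. Each intact slot becomes the symmetric matrix $\mathcal K(G^{(a)},G'^{(a)})$. Each individual factor becomes $G_j^{(a)}\otimes G_j'^{(a)}$.

There are at most $C\ell$ factors. Hölder's inequality and Lemma 1 bound the expected trace by $r^2\kappa^\ell C^{f-1}$. Take square roots, and apply the triangle inequality over the choices and over $u$. ∎

*Proof of Theorem 2(a).* Choose $\kappa>\kappa_{\rm alg}$ with $\nu\kappa<1$. Square (10) and consider the cross term between $(\pi,\rho)$ and $(\pi',\rho')$. Since $i_1$ is fixed, the sum over sensors equals $N^{\mathrm{cyc}(\rho,\rho')-1}$.

For the sum over times, only tuples whose $\pi$-lags and $\pi'$-lags all lie in $[-K,K]$ contribute. Once the $\pi$-lags are given, the number of such tuples is at most

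$$T^{\mathrm{cyc}(\pi,\pi')-1}(2K+1)^{\ell-\mathrm{cyc}(\pi,\pi')}.$$

To see this, choose one starting time in each cycle not containing $t_1$, and then one $\pi'$-lag to reach each further pair of $\pi$. The same count holds with $\pi$ and $\pi'$ exchanged. By the Cauchy–Schwarz inequality, the cross term is at most

$$\frac{(T/N)^{\ell-1}}{N^2}\;N^{\mathrm{cyc}(\rho,\rho')-\ell}\Big(\frac T{2K+1}\Big)^{\mathrm{cyc}(\pi,\pi')-\ell}|c_{\pi\rho}|\,|c_{\pi'\rho'}|.\tag{11}$$

For any fixed matching $\pi$ we have the elementary identity

$$\sum_{\rho}v^{\mathrm{cyc}(\pi,\rho)}=v(v+2)\cdots(v+2\ell-2).\tag{12}$$

It shows that the two middle factors of (11), summed over $(\pi',\rho')$, contribute at most $e^{C\ell^2/N}\le C$. Using $2|c||c'|\le|c|^2+|c'|^2$, we obtain

$$\sum_{t,i}\mathrm{cum}^2\le CN^{-2}(T/N)^{\ell-1}\sum_{\pi,\rho}|c_{\pi\rho}|^2.$$

Now apply Lemma 2 and (12) with $v=(C\ell^2/r)^2$, which is bounded:

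$$\sum_{\pi,\rho}|c_{\pi\rho}|^2\le r^2\kappa^\ell\,(2\ell-1)!\prod_{j=1}^{\ell-1}\Big(1+\frac v{2j}\Big)\le Cr^2\kappa^\ell\,(2\ell-1)!\,\ell^C.$$

The factorial cancels the one in (9). Hence (9) is at most

$$C\frac{r^2}{N^2}\sum_{\ell\ge1}\ell^C(\kappa T/N)^{\ell-1}\le C'\frac{r^2}{N^2}.$$

Sum over the $N$ sensors and divide by $r$. ∎

**C. All forecasts fail below the first threshold**

We use a conditional second-moment argument, as in [29]. Choose $\nu'>\nu$ and $\kappa>\kappa_{\rm stat}$ with $\nu'\kappa<1$, and let $T'=\lceil\nu'N\rceil$.

Condition on $G$, and assume that all $\|G_j\|\le3$ and $\|\mathcal K(G,G)\|\le\kappa$. The complementary event contributes $o(1)$ to the gain, because its probability vanishes and $r^{-1}\mathrm{tr}\,\Gamma_0$ has bounded second moment.

Let $X$ have rows $x_1^\top,\dots,x_{T'}^\top$, so that $M=XA^\top$. Let $\widehat\Gamma_k=T'^{-1}\sum x_{t+k}x_t^\top$, summed over the available times. By (6) and a net argument, the event

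$$\mathcal E=\{\|A\|^2\le1+\delta,\ \ \|\widehat\Gamma_k-\Gamma_k\|\le\delta\text{ for }|k|\le K\}$$

has probability at least $1-Ce^{-cN}$.

Let $\mathbb P$ be the law of the $T'$ observations given $G$, and let $\mathbb Q$ be the law of the observation noise alone. By convexity, $\mathcal E^c$ contributes at most $\frac12\mathrm E[|M|^2\mathbf 1_{\mathcal E^c}]=o(1)$ to their Kullback–Leibler divergence. On $\mathcal E$, bound the divergence by the logarithm of the second moment of the likelihood ratio. This gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log\mathrm E\big[\mathbf 1_{\mathcal E}\,e^{\langle M,M'\rangle}\big]+o(1),$$

where $M'=X'A'^\top$ is an independent copy given $G$. Integrating over $A'$ bounds the integrand by $\exp((1+\delta)|X^\top X'|^2/2N)$.

Given $X$, the matrix $X^\top X'$ is a centered Gaussian vector of dimension $r^2$. Its covariance is $T'\sum_k\widehat\Gamma_k\otimes\Gamma_k$, whose norm on $\mathcal E$ is at most $T'(\kappa+C\delta)$. For small $\delta$, the Gaussian integral is therefore at most $e^{Cr^2}$. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cr^2$.

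Let $e_t=\mathrm E\big|\mathrm E[s_{t+1}\mid s_1,\dots,s_t]\big|^2$, still conditionally on $G$. The divergence of any law from $\mathcal N(0,I)$ is at least half the squared norm of its mean. The chain rule thus gives $\sum_{t<T'}e_t\le Cr^2$.

By stationarity, $e_t$ is nondecreasing. Hence $e_T\le Cr^2/(T'-T)$, and the optimal gain $e_T/r$ tends to zero. This proves Theorem 1(a). ∎

**D. Reduced strings amplify the signal faster than the noise**

On the long block, write $Y=Y_0+\tilde XA^\top$, where $Y_0$ contains the scaled observation noise and $\tilde X=X/\sqrt N$. All these matrices have bounded norm w.h.p.

We use the planar Wick formula [30]. For a string in $Y_0$, $Y_0^\top$ and powers of $L$, the normalized trace $N^{-1}\mathrm{tr}$ converges in probability to a sum over the noncrossing pairings of its letters. Each pairing is evaluated by successive contractions (4).

**Lemma 3.** *For each word $w$ of length $n$, $\|A^\top W_wA-\nu_1^n\Gamma_w\|\to0$ in probability.*

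*Proof.* Let $V$ be a nonempty square reduced string in the noise letters. By inclusion–exclusion, the limit of $N^{-1}\mathrm{tr}\,V$ is the sum over noncrossing pairings with no pair of consecutive letters. No such pairing exists, so the limit is zero. When $V$ acts on the time axis, the same holds for $L^jV$ with any fixed $j$.

Expand each uncontracted letter of $W_w$ into noise and signal, and group terms by the positions of the signal letters. A contracted pair cannot straddle a signal letter. Each maximal run of the other positions therefore sums to a reduced string $V$ in the noise letters.

In $A^\top W_wA$, a nonempty run appears in one of the forms

$$A^\top VA,\qquad A^\top VL^k\tilde X,\qquad\tilde X^\top L^kVA,\qquad\tilde X^\top L^kVL^{k'}\tilde X.$$

Up to $K$ boundary rows of vanishing norm, $\tilde X=N^{-1/2}\sum_jL^j\Xi H_j^\top$ with $\Xi$ standard Gaussian. By (7) and the vanishing traces, all four forms tend to zero in norm.

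Only the term in which every letter is signal remains. By (7), $A^\top A=I+o(1)$ and $\tilde X^\top L^k\tilde X=\nu_1\Gamma_k+o(1)$ in norm. ∎

Define two symmetric operators on $N\times r$ matrices:

$$\mathcal W_{\rm alg}(U)=\sum_w\tau(\gamma_w)W_wU,\qquad\mathcal W_{\rm stat}(U)=\sum_wW_wU\Gamma_w^\top.$$

Symmetry follows by reversing each word and negating its lags. The first operator is the $N\times N$ matrix $W$ of the algorithm, acting on each column. The second acts on a space of dimension $Nr$.

**Lemma 4.** *Let $\bullet$ be "alg" or "stat", and suppose $\nu_1\kappa_\bullet>1$. There are an even $n$ and constants $c,\delta>0$ with the following property. For every fixed $\beta\in(0,1)$, the projector $\Pi$ onto the top fraction $\beta$ of the eigenvectors of $\mathcal W_\bullet$ satisfies $|\Pi A|^2\ge cr$ w.h.p. In the case "stat", this remains true when the $\Gamma_k$ are replaced by any $\Gamma'_k=\Gamma_{-k}'^\top$ with $\|\Gamma'_k-\Gamma_k\|\le\delta$.*

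*Proof.* By Lemma 3, $r^{-1}\langle A,\mathcal W_\bullet A\rangle\to\mu_\bullet$, where $\mu_{\rm alg}=\nu_1^np_n$ and $\mu_{\rm stat}=\nu_1^nq_n$.

We next bound the limiting spectrum. Replacing $Y$ by $Y_0$ changes each $W_w$ by a matrix of rank $O(r)=o(N)$. It suffices to treat pure noise.

Let $\mathcal F=\mathbb C\Omega\oplus(\ell^2(\mathbb Z)\otimes\mathcal F)$ be the full Fock space over $\ell^2(\mathbb Z)$. Define two maps from $\mathcal F$ to $\ell^2(\mathbb Z)\otimes\mathcal F$. The first is $y_+\xi=\sqrt{\nu_1}\,e_0\otimes\xi$, and the second, $y_-$, is the projection onto the second summand. Let $L$ shift the first tensor factor, and put $y=y_++y_-$.

Call $y_+$ and $y_-^*$ creations, and $y_-$ and $y_+^*$ annihilations. An annihilation followed by a creation obeys exactly the rules (4):

$$y_+^*L^ky_+=\nu_1\mathbf 1\{k=0\}I,\qquad y_-y_-^*=I.$$

Since $y_-\Omega=0$, expectations in the vector $\Omega$ reproduce the planar Wick formula for $N\times N$ strings.

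By inclusion–exclusion, $W_w(y)$ is the sum of the $2n+1$ terms in which all creations precede all annihilations. Define $R_k\xi=e_k\otimes\xi$ on $\mathcal F$. These are isometries with orthogonal ranges, and $y_-^*L^ky_+=\sqrt{\nu_1}R_k$. Each term has the form

$$\nu_1^{n/2}R_{k_1}\cdots R_{k_j}R_{-k_{j+1}}^*\cdots R_{-k_n}^*$$

or

$$\nu_1^{(n-1)/2}R_{k_1}\cdots R_{k_{j-1}}\,(y_-^*L^{k_j}y_-)\,R_{-k_{j+1}}^*\cdots R_{-k_n}^*.$$

We bound the sums over $w$ as in the Haagerup–Buchholz inequality [31]. Fix the form, the index $j$, and the middle lag if there is one.

With scalar coefficients, orthogonality of the ranges bounds the norm of the sum by the norm of the coefficient matrix indexed by prefix and suffix, times the displayed power of $\nu_1$. That matrix has Frobenius norm at most $\sqrt{p_n}$.

With coefficients $\gamma_w$, the sum factorizes into a prefix sum, a bounded middle factor if present, and a suffix sum. A prefix or suffix sum of length $i$ has norm $\|\Phi^i(1)\|^{1/2}$.

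By Lemma 1, in both cases the limiting eigenvalue distribution is supported in $[-b,b]$, where

$$b\le(\nu_1\kappa_\bullet)^{n/2}e^{o(n)},\qquad\text{whereas}\qquad\mu_\bullet=(\nu_1\kappa_\bullet)^ne^{o(n)}.$$

Fix an even $n$ with $b<\mu_\bullet/4$. In the case "stat", choose $\delta$ so that the replacement of the $\Gamma_k$ changes the operator by at most $\mu_\bullet/8$ in norm, w.h.p.

Then only a vanishing fraction of the eigenvalues exceed $\mu_\bullet/2$. W.h.p., the range of $\Pi$ contains all their eigenvectors. The operator has norm at most $C$ w.h.p., so

$$\big(\tfrac78\mu_\bullet-o(1)\big)r\le\tfrac12\mu_\bullet|A|^2+C|\Pi A|^2.$$

Since $|A|^2/r\to1$, the claim follows with $c$ independent of $\beta$. ∎

**E. Prediction succeeds above each threshold**

Choose $\nu_1<\nu$ with $\nu_1\kappa_\bullet>1$, and give each short block length $\lfloor(\nu-\nu_1)N/3\rfloor$. Leave more than $K$ unused samples between the blocks and before time $T+1-k_*$. Given $(A,G)$, the three blocks and the pair $(s_{T+1-k_*},s_{T+1})$ are then independent.

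*Candidates.* We construct from the long block a family $\mathcal P$ of orthogonal projectors on $\mathbb R^N$, each of rank at most $r$.

In the case "alg", $\mathcal P$ consists of all rank-$r$ projectors whose range lies in that of $\Pi$. One of them contains the columns of $\Pi A$, and so has $|PA|^2\ge cr$.

In the case "stat", take a $\delta$-net, in operator norm, of the tuples $\Gamma'$ with $\Gamma'_{-k}=\Gamma_k'^\top$ and $\|\Gamma'_k\|\le\|\gamma_k\|+1$. It has $e^{O(r^2)}$ elements. For each element, compute $\Pi$ and take a $\delta'\sqrt r$-net of the Frobenius ball of radius $2\sqrt r$ in its range. Let $\mathcal P$ consist of the projectors onto the column spaces of these net points. Its size is at most $\exp(C\beta rN+O(r^2))$.

By Lemma 4, w.h.p. some net point $U$ has $\langle U,A\rangle\ge cr/2$, provided that $\delta'$ is a small constant. Its projector satisfies $|PA|\ge\langle U,A\rangle/|U|\ge c\sqrt r/4$.

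In both cases, (8) with $Q=A^\top PA$ shows that some $P\in\mathcal P$ has $\mathrm{tr}(PA\Gamma_0A^\top)\ge c_1r$. The constant $c_1$ does not depend on $\beta$.

*Selection.* Let $\mathbf C_0$ be the sample covariance of the second block. Its conditional mean is $\Sigma=I+A\Gamma_0A^\top$. Select $P\in\mathcal P$ to maximize $\mathrm{tr}\,P(\mathbf C_0-I)$. In the case "alg", this is step 2 of the algorithm. W.h.p.,

$$\sup_{P\in\mathcal P}|\mathrm{tr}\,P(\mathbf C_0-\Sigma)|\le C\sqrt\beta\,r.$$

In the case "alg", this follows from $\|\Pi(\mathbf C_0-\Sigma)\Pi\|\le C\sqrt\beta$, by (6) and a net of the unit sphere in the range of $\Pi$. In the case "stat", inequality (6) gives a tail bound $2e^{-cu^2rN}$ for a deviation $ur$ with bounded $u$, and a union bound applies.

For small $\beta$, the selected projector therefore has $\mathrm{tr}(PA\Gamma_0A^\top)\ge c_1r/2$. Since $\|\Gamma_0\|\le C$, it also has $|PA|^2\ge c_2r$. A second application of (8) gives, w.h.p.,

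$$|\Theta_{k_*}P|^2\ge c_3r,\qquad\Theta_k\equiv A\Gamma_kA^\top.$$

*Forecast.* Compute $\mathbf C_{k_*}$ on the third block without cyclic wrapping, so that its conditional mean is $\Theta_{k_*}$. Conditional independence gives

$$r\cdot\mathrm{gain}=2\eta\,\mathrm E|\Theta_{k_*}P|^2-\eta^2\,\mathrm E|\mathbf C_{k_*}Ps_{T+1-k_*}|^2.$$

The last expectation is at most $r\,\mathrm E[\|\mathbf C_{k_*}\|^2\|\Sigma\|]\le Cr$. Thus $\liminf\mathrm{gain}\ge2\eta c_3-C\eta^2$, which is positive for small $\eta$. This proves Theorems 1(b) and 2(b). ∎

**F. The gap can be absent or arbitrarily large**

*Proof of Theorem 3(a).* If $m=1$, each $\gamma_k$ is a real polynomial in one operator with spectrum $[-2,2]$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\kappa_{\rm alg}=\max_{\lambda,\lambda'}\Big|\sum_k\gamma_k(\lambda)\gamma_k(\lambda')\Big|=\max_\lambda\sum_k\gamma_k(\lambda)^2=\kappa_{\rm stat}.\qquad∎$$

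*Proof of Theorem 3(b).* By scaling, take $\sigma=1$. Integrals over frequency use $d\theta/2\pi$. Numbering the layers from the output, the limiting spectral density is

$$F(\theta)\equiv\sum_k\gamma_ke^{-ik\theta}=b_1\cdots b_d\,b_d^*\cdots b_1^*,\qquad b_a=J^{-1/2}\sum_{j=0}^{J-1}e^{-ij\theta}g_{aj}.$$

The $b_a$ are free, with $\tau(b_ab_a^*)=1$ and $\tau((b_ab_a^*)^2)=2$. For free elements $u,v$ of trace one, $\tau(uvuv)=\tau(u^2)+\tau(v^2)-1$. Induction gives $\tau(F)=1$ and $\tau(F^2)=d+1$.

By Parseval's identity, $q_1=d+1$. Since $\Phi$ is self-adjoint on $L^2(\tau)$, Jensen's inequality gives $q_n\ge q_1^n$ for even $n$. Hence $\kappa_{\rm stat}\ge d+1$.

For the other bound, realize $g_{aj}=R(e_{aj})+R(e_{aj})^*$ on a full Fock space. Here the $e_{aj}$ are orthonormal and $R(e)^*R(e')=\langle e,e'\rangle I$. Then

$$b_a=R(v_{a,\theta})+R(v_{a,-\theta})^*,\qquad v_{a,\theta}\equiv J^{-1/2}\sum_je^{-ij\theta}e_{aj}.$$

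Expand $F(\theta)$ into $4^d$ products and apply the relation for $R^*R$ wherever possible. The scalar terms sum to one. Every other term is a contraction that, for all $\theta$, begins with some $R(v_{a,\pm\theta})$ or ends with some $R(v_{a,\pm\theta})^*$. Consequently,

$$\sum_k\gamma_k\otimes\gamma_k-1=\int\big(F(\theta)\otimes F(-\theta)-1\big)$$

is a sum of at most $16^d$ integrals $\int V_\theta$. In each, at least one tensor factor has the form just described. Either $\|V_\theta^*V_{\theta'}\|$ or $\|V_\theta V_{\theta'}^*\|$ is thus bounded by $|\langle v_{a,\theta},v_{a,\theta'}\rangle|$ for all $\theta,\theta'$. It follows that

$$\Big\|\int V_\theta\Big\|^2\le\Big(\iint|\langle v_{a,\theta},v_{a,\theta'}\rangle|^2\Big)^{1/2}=J^{-1/2}.$$

Summing the bounds gives $\kappa_{\rm alg}\le1+16^dJ^{-1/4}$. ∎

*Proof of Theorem 3(c).* Fix $d\ge2$ and $J>16^{4d}$, and set $\nu=1/(2\sigma^4)$. Then $\nu\kappa_{\rm alg}<1$. Below, $C_0$ denotes absolute constants, $C_1$ denotes constants depending on $d$ and $J$, and $\sigma$ is small.

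Since $\tau(\gamma_k)=\sigma^2\mathbf 1\{k=0\}$, applying $\tau$ to one factor of $\sum_k\gamma_k\otimes\gamma_k$ gives $\sigma^2\|\gamma_0\|\le\kappa_{\rm alg}<2\sigma^4$. Hence $\tau(\gamma_0^2)\le2\sigma^4$. For $\Theta=(\Theta_1,\dots,\Theta_K)$, it follows that, in probability and in mean,

$$r^{-1}|\Theta|^2\to\vartheta\equiv\tfrac12\big(q_1-\tau(\gamma_0^2)\big)\ge\tfrac12(d-1)\sigma^4.$$

Given $(A,G)$, the observations are Gaussian with covariance at least $I$. Their cross-covariance with $s_{T+1}$ is $\Theta$, padded by zeros. The oracle's gain is therefore at most $\vartheta+o(1)$.

Let $\mathbf C_k=(T-3K)^{-1}\sum_{t=1}^{T-3K}s_{t+k}s_t^\top$ for $1\le k\le K$. Let $\boldsymbol\Theta$ be a closest point to $\mathbf C=(\mathbf C_k)_k$ among the tuples

$$(U\Gamma'_kU^\top)_{k=1}^K,\qquad U\in\mathbb R^{N\times r},\quad\|U\|\le2,\quad\|\Gamma'_k\|\le C_1\sigma^2.$$

W.h.p., this set contains $\Theta$ and the conditional covariance of the observations has norm at most $1+C_1\sigma^2\le2$. Then $\Delta=\boldsymbol\Theta-\Theta$ satisfies

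$$|\Delta|^2\le2\langle\mathbf C-\Theta,\Delta\rangle.\tag{13}$$

We can write $\Delta_k=VD_kV^\top$, where $V$ has $2r$ orthonormal columns, $\|D_k\|\le C_1\sigma^2$ and $|D|=|\Delta|$.

For fixed $D$, consider the bilinear form $(V,V')\mapsto\sum_k\langle\mathbf C_k-\Theta_k,VD_kV'^\top\rangle$. Its supremum over $\|V\|,\|V'\|\le1$ is at most twice its maximum absolute value over two $1/4$-nets, each of size at most $9^{2rN}$.

Each value is a centered quadratic form in the observations. Its matrix has Frobenius norm at most $C_0|D|/\sqrt T$ and operator norm at most $C_1\sigma^2/T$. By (6), outside an event of probability $e^{-rN}$, the supremum is at most

$$C_0|D|\sqrt{r/\nu}+C_1\sigma^2r/\nu.$$

Take a union bound over an operator-norm net for $D$ with a fixed mesh, which has size $e^{O(r^2)}$. Since $\|\mathbf C_k-\Theta_k\|$ is bounded w.h.p., the discretization error is an arbitrarily small multiple of $r$. Together with (13), this gives, w.h.p.,

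$$|\Delta|^2\le(C_0\sigma^4+C_1\sigma^6)\,r.$$

Finally, forecast $\mathbf s=\sum_{k=1}^K\boldsymbol\Theta_ks_{T+1-k}$. Given $(A,G)$, the estimate $\boldsymbol\Theta$ is independent of $s_{T+1-K},\dots,s_{T+1}$. The conditional reduction in test error is at least

$$2\langle\boldsymbol\Theta,\Theta\rangle-(1+C_1\sigma^2)|\boldsymbol\Theta|^2=|\Theta|^2-|\Delta|^2-C_1\sigma^2|\boldsymbol\Theta|^2.$$

The exceptional events contribute $o(r)$, because $|\boldsymbol\Theta|^2\le C_1\sigma^4r$ always holds and $\|A\|$ and the $\|\Gamma_k\|$ have bounded moments. Therefore

$$\liminf\mathrm{gain}\ge\vartheta-C_0\sigma^4-C_1\sigma^6.$$

Since $\vartheta\ge(d-1)\sigma^4/2$, this is at least $(1-\varepsilon)\vartheta$ if we choose first $d$ large and then $\sigma$ small. Taking $\varepsilon<1$ also bounds the oracle's gain away from zero. ∎

**References**

20. Vershynin, R. *High-Dimensional Probability* (Cambridge University Press, 2018).
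21. Schultz, H. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Relat. Fields* **131** (2005).
22. Haagerup, U. & Thorbjørnsen, S. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. Math.* **162** (2005).
23. Chen, C.-F., Garza-Vargas, J. & van Handel, R. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.
24. Bożejko, M. Ultracontractivity and strong Sobolev inequality for $q$-Ornstein–Uhlenbeck semigroup $(-1<q<1)$. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* **2** (1999).
25. Shlyakhtenko, D. & Skoufranis, P. Freely independent random variables with non-atomic distributions. *Trans. Amer. Math. Soc.* **367** (2015).
26. Brillinger, D. R. The calculation of cumulants via conditioning. *Ann. Inst. Stat. Math.* **21** (1969).
27. Brydges, D. C. & Kennedy, T. Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.* **48** (1987).
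28. Abdesselam, A. & Rivasseau, V. Trees, forests and jungles: a botanical garden for cluster expansions. In *Constructive Physics* (Springer, 1995).
29. Banks, J., Moore, C., Vershynin, R., Verzelen, N. & Xu, J. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory* **64** (2018).
30. Mingo, J. A. & Speicher, R. *Free Probability and Random Matrices* (Springer, 2017).
31. Buchholz, A. Norm of convolution by operator-valued functions on free groups. *Proc. Amer. Math. Soc.* **127** (1999).

**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $N,\ r,\ T$ | Numbers of sensors, hidden states and samples |
| $\nu,\ \nu_1$ | Samples per sensor in the whole trajectory and in the long block |
| $A,\ G$ | Unknown loadings and synaptic matrices |
| $\Gamma_k,\ \gamma_k$ | Hidden autocovariance and its large-$r$ limit |
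| $\Theta_k$ | Sensory autocovariance $A\Gamma_kA^\top$ for $k\ge1$ |
| $W_w$ | Reduced product of lagged sample covariances |
| $1/\kappa_{\rm stat},\ 1/\kappa_{\rm alg}$ | Statistical and low-degree thresholds for $\nu$ |
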